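# Mixing Classifiers to Reach the Accuracy-Robustness Frontier Within the Golden Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixed classifier averages the outputs of an accurate model and a robust model, so that one weight tunes the accuracy-robustness trade-off without retraining. Existing guarantees leave open how much this loses relative to designing a new classifier for each operating point. We determine the worst-case loss exactly. For every distribution, number of classes, and $\ell_p$ threat model, there is one robust base model whose mixtures with a Bayes classifier match the clean error of every classifier while multiplying its robust error by at most the golden ratio. The guarantee allows an arbitrarily small additive slack and a random choice between two weights, revealed to the attacker. In the worst case, no pair of base models achieves a smaller factor. With $m$ robust base models, the optimal factor is the positive root of $\kappa^{m+1}=\kappa+1$, which is below $2^{1/m}$. Without mixing, no fixed number of models achieves any constant factor. The confidence of all our robust base models comes from minimizing one explicit loss, and the same factors are attained from polynomially many samples against all neural networks of a given size.

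## 1. Introduction

Clean accuracy and adversarial robustness can be in conflict (Tsipras et al., 2019; Zhang et al., 2019). A learning problem then has a frontier of optimal classifiers, and moving along it normally means training again. Bai, Anderson, and Sojoudi (2024) proposed instead to fix an accurate model $g$ and a robust model $h$, and to predict with $(1-\alpha)g+\alpha h$. They certified the robustness of this mixture. They also traced its empirical success to a *confidence property*: $h$ tends to be confident when it is right under attack, and unconfident when it is wrong on clean data.

It has remained unclear whether mixing can replace retraining. As $\alpha$ varies, the binary label of each input changes at most once. Optimal classifiers obey no such restriction, and their errors can range over arbitrarily many orders of magnitude. To our knowledge, earlier guarantees compare a mixture only with its base models or with other mixtures of them.

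This work compares mixtures with *all* classifiers. Let $\kappa_m$ be the positive root of

$$\kappa^{m+1}=\kappa+1. \tag{1}$$

We prove that $m$ robust base models, each mixed with the same accurate model, cover the whole frontier with a factor $\kappa_m$ in robust error. Clean error increases only by the excess risk of the accurate model (Theorem 1). A finite-sample version holds for neural networks (Theorem 2). The factor is optimal for every $m$ (Theorem 3), and averaging all the models at once cannot improve its order $1+\Theta(1/m)$ (Theorem 4). Equation (1) gives $2^{1/(m+1)}<\kappa_m<2^{1/m}$.

| Robust base models $m$ | 1 | 2 | 3 | 4 | 7 |
|---|---|---|---|---|---|
| Optimal factor $\kappa_m$ | 1.618 | 1.325 | 1.221 | 1.167 | 1.097 |

The proof turns the confidence property into a training objective. Its minimizer is a single confidence function that can be attached to any labeling classifier and that serves all mixing weights. We assume neither class separation nor any robustness of $g$.

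## 2. Background and related works

### 2.1 Notations

Let $(X,Y)$ have a Borel distribution on $\mathbb R^d\times[c]$, where $[c]=\{1,\dots,c\}$. We write $\mathbb I$ for an indicator and $e_j$ for the $j$-th basis vector. Let $\mathcal B(x)=\{z:\|z-x\|_p\le\epsilon\}$. A classifier is a Borel map $f:\mathbb R^d\to[c]$. Its clean and robust errors are

$$R_0(f)=\mathbb P[f(X)\ne Y],\qquad R_\epsilon(f)=\mathbb P[\exists z\in\mathcal B(X):f(z)\ne Y].$$

Events of the second kind are analytic, so they are measurable in the completed distribution. The Bayes error is $R_0^*=\min_fR_0(f)$.

### 2.2 Related Trade-Off Results and Techniques

The trade-off has been quantified for Gaussian models (Dobriban et al., 2020) and under regularity assumptions on the decision boundary (Morris et al., 2026; Zhang et al., 2026). Methods that tune it at inference time include conditional networks (Wang et al., 2020) and selection between a certified and an accurate model (Müller et al., 2021; Horváth et al., 2022). Adaptive smoothing makes the mixing weight depend on the input (Bai, Anderson, Kim, and Sojoudi, 2024).

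The closest work is MixedNUTS (Bai, Zhou, Patel, and Sojoudi, 2024). It makes $g$ one-hot and transforms the logits of a given $h$ to strengthen the confidence property. Under assumptions on the errors of the two models, it justifies a surrogate problem for choosing among these transformations.

Our approximation notion is a convexified form of one-exact approximate Pareto sets (Papadimitriou and Yannakakis, 2000; Herzel et al., 2019). In general, the size of such a set grows with the range of the objectives. Our number of models does not.

We borrow three ideas. The submodularity of adversarial risk appears in Bungert et al. (2021). Solving a parametric submodular problem by nested level sets is classical (Topkis, 1978; Gallo et al., 1989; Bach, 2013). Using a size penalty to rule out local improvements of a network is due to Błasiok et al. (2023), building on Hébert-Johnson et al. (2018).

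### 2.3 Mixed Classifiers

Given models $g$ and $h$ that output class probabilities, the mixed classifier $h^\alpha$ predicts

$$\arg\max_j\big((1-\alpha)g_j(x)+\alpha h_j(x)\big),\qquad \alpha\in[0,1]. \tag{2}$$

Ties favor the class predicted by $g$. In our upper bounds, $g$ is one-hot as in MixedNUTS, and we identify it with a classifier. Our lower bounds allow arbitrary probabilities.

**Definition 1.** A family $\mathcal M$ of classifiers *reaches* $(a,r)$ if, for every $\lambda\ge0$, some $F\in\mathcal M$ satisfies $\lambda R_0(F)+R_\epsilon(F)\le\lambda a+r$.

For finite $\mathcal M$, the separating hyperplane theorem shows that this holds exactly when $(a,r)$ is coordinatewise at least some point in the convex hull of the error pairs. That point can be taken on an edge of the hull. Thus a random choice between two members, made in advance and revealed to the attacker, has expected clean error at most $a$ and expected robust error at most $r$. Our upper bounds use finitely many weights $\alpha\in[\frac12,1]$.

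## 3. Using a Learned Confidence Function in the Robust Base Classifier

Ordinary adversarial training can fail to supply the right confidence. Take $d=\epsilon=1$ and four atoms $(0,+)$, $(2,-)$, $(10,+)$, $(11,-)$ with unnormalized masses $1,\theta,\theta,\theta^2$. Let $g$ predict $+$ exactly on $\{0,10\}$.

The adversarial cross-entropy of each neighboring pair is at least its cross-entropy at a common point of the two balls, and a constant prediction attains the minimum of the latter. Every minimizer therefore has $h_+(1)=h_+(11)=1/(1+\theta)$. Any pointwise combination of the probabilities of $g$ and $h$ gives $1$ and $11$ the same label, so it has $R_0\ge\theta^2$ or $R_\epsilon\ge1$. However, predicting $+$ exactly on $[-1,1]\cup\{10\}$ gives $R_0=0$ and $R_\epsilon\le3\theta$. The loss is unbounded as $\theta\to0$.

We therefore learn the confidence separately from the labels. A *gate* is a tuple $A=(A_1,\dots,A_c)$ of Borel sets, where $A_j$ is the region in which class $j$ may override $g$. The sets may overlap, and set operations on gates are componentwise. A classifier $f$ is identified with the gate $(\{f=j\})_j$.

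Fix measurable costs $w_j(x)\in[0,1]$ for predicting $j$ at a clean input $x$. Define

$$W(A)=\mathbb E\sum_jw_j(X)\,\mathbb I(X\in A_j),\qquad U(A)=\mathbb P[\mathcal B(X)\not\subseteq A_Y],\qquad K_\lambda=\lambda W+U.$$

Thus $W$ is the clean cost of a gate, and $U$ is the mass that it leaves unprotected. For a classifier, $U(f)=R_\epsilon(f)$.

Fix $\delta\in(0,1)$, and set $\gamma=\delta/(8c)$, $n=\lceil1/(\gamma\delta)\rceil$, and $\Lambda=n\gamma\ge1/\delta$. A *confidence function* is a Borel map $u:\mathbb R^d\to\{0,\dots,n\}^c$. Its loss is

$$L(u)=\mathbb E\Big[\,n-\min_{z\in\mathcal B(X)}u_Y(z)+\frac\gamma2\sum_jw_j(X)\,u_j(X)\big(u_j(X)+1\big)\Big]. \tag{3}$$

This loss rewards confidence in the true class under attack, and it penalizes confidence in costly classes on clean data. The level gates of $u$ are $A^k=(\{u_j\ge k\})_j$ for $0\le k\le n+1$. They decrease from the full gate $A^0$ to the empty gate $A^{n+1}$.

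Given a classifier $f$, we define the robust base model

$$h(x)=\mu(x)\,e_{f(x)}+\frac{1-\mu(x)}{c}\mathbf 1,\qquad \mu(x)=\frac{u_{f(x)}(x)+1}{n+1}. \tag{4}$$

Where $f$ and $g$ disagree, the mixture (2) follows $f$ exactly when $\alpha\mu(x)>1-\alpha$. Hence, for $\alpha_k=(n+1)/(n+1+k)$, it predicts $j$ on $(f\cap A^k)_j$ and follows $g$ elsewhere. It follows that

$$R_\epsilon(h^{\alpha_k})\le U(f\cap A^k),\qquad W(h^{\alpha_k})\le W(f\cap A^k)+W(g). \tag{5}$$

The first inequality is the margin certificate of Bai, Anderson, and Sojoudi (2024).

### 3.1 Theoretical Guarantee for the Whole Frontier

Let $\mathcal F$ be any nonempty class of classifiers, and let

$$\mathcal G=\{f\cap A^k:f\in\mathcal F,\ 0\le k\le n+1\}.$$

This class contains $\mathcal F$ and is closed under intersection with level gates. We need $u$ to be optimal only against the following changes.

**Definition 2.** A *test gate* is a gate $T=F\cup A^l$ with $F\in\mathcal G$ and $0\le l\le n+1$. We call $u$ *stable for $\mathcal F$* if $L(u)\le L(v)+\delta/8$ whenever

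$$v_j=u_j-\mathbb I(\cdot\in A^k_j)+\mathbb I(\cdot\in T_j),\qquad j\in[c], \tag{6}$$

for some $k\in[n]$ and some test gate $T$.

Each such $v$ is again a confidence function. In particular, any $\delta/8$-approximate minimizer of (3) is stable for every class. Define

$$Q(\lambda)=\min_{0\le k\le n}K_\lambda(A^k),$$

and note that $Q(0)=0$.

**Lemma 1.** *If $u$ is stable, then $Q(\lambda)\le K_\lambda(T)+\delta/4$ for every test gate $T$ and every $\lambda\in[0,\Lambda]$.*

*Proof.* Fix $k\in[n]$, let $v$ be as in (6), and put $M=\min_{\mathcal B(X)}u_Y$. The map $t\mapsto t-\mathbb I(t\ge k)$ is nondecreasing on the integers, so

$$\min_{\mathcal B(X)}v_Y\ge M-\mathbb I(M\ge k)+\mathbb I(\mathcal B(X)\subseteq T_Y).$$

The adversarial part of the loss therefore increases by at most $U(T)-U(A^k)$.

On $T_j\setminus A_j^k$, the quantity $\frac\gamma2u_j(u_j+1)$ increases by $\gamma(u_j+1)\le\gamma k$. On $A_j^k\setminus T_j$, it decreases by $\gamma u_j\ge\gamma k$. Elsewhere it is unchanged. Hence

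$$L(v)-L(u)\le K_{\gamma k}(T)-K_{\gamma k}(A^k).$$

Stability gives $K_{\gamma k}(A^k)\le K_{\gamma k}(T)+\delta/8$, and this also holds for $k=0$. Taking $k=\lfloor\lambda/\gamma\rfloor$ and using $W\le c$, we obtain

$$Q(\lambda)\le K_{\gamma k}(A^k)+\gamma c\le K_\lambda(T)+\delta/4. \qquad\blacksquare$$

**Lemma 2.** *Suppose that $u$ is stable. Let $0\le\nu\le\lambda\le\Lambda$, and let $A$ be a level gate attaining $Q(\lambda)$. Then every $F\in\mathcal G$ satisfies*

$$K_\lambda(F\cap A)-Q(\lambda)\le K_\nu(F)-Q(\nu)+\delta/4. \tag{7}$$

*Proof.* A ball lies in $F_Y\cap A_Y$ if it lies in both sets, and it lies in $F_Y\cup A_Y$ if it lies in either. Thus $U(F\cap A)+U(F\cup A)\le U(F)+U(A)$. The same relation holds for $W$ with equality. Since $W(F\cap A)\le W(A)$ and $\nu\le\lambda$,

$$K_\lambda(F\cap A)-K_\lambda(A)\le K_\nu(F\cap A)-K_\nu(A)\le K_\nu(F)-K_\nu(F\cup A).$$

Now apply Lemma 1 to the test gate $F\cup A$. $\blacksquare$

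Intuitively, $Q$ is the optimum of a relaxation in which several classes may claim the same input. Lemma 2 says that gating prevents a classifier's gap to this relaxation from growing as clean accuracy becomes more important. A new labeling classifier is then needed only when the best possible gap has dropped. That gap starts at the optimal robust error and, up to the slack, stays nonnegative. The next lemma counts the possible drops.

**Lemma 3.** *Let $\mathcal C\subseteq[0,1]^2$ be nonempty and compact, let $\kappa=\kappa_m$, and define*

$$O(\lambda)=\min_{(a,r)\in\mathcal C}(\lambda a+r),\qquad V(\lambda)=\min_{(a,r)\in\mathcal C}(\lambda a+\kappa r),\qquad b=O(0).$$

*Let $D:[0,\Lambda]\to[0,b]$ be continuous and nonincreasing. Call $(\nu,a,r)$ an anchor if $\nu\in[0,\Lambda]$ and $(a,r)$ attains $O(\nu)$. Say that it serves $\lambda$ if either*

*(i) $\lambda a+r\le V(\lambda)$, or*

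*(ii) $\lambda\ge\nu$ and $D(\nu)-D(\lambda)\le V(\lambda)-O(\lambda)$.*

*Then at most $m$ anchors suffice to serve all $\lambda\in[0,\Lambda]$.*

*Proof.* For each $\lambda$, fix $(a_\lambda,r_\lambda)$ attaining $V(\lambda)$. This point also attains $O(\lambda/\kappa)$, and

$$V(\lambda)-O(\lambda)\ge(\kappa-1)r_\lambda. \tag{8}$$

We show by induction that at most $i$ anchors can be chosen so that every unserved $\lambda\in[0,\Lambda]$ satisfies

$$r_\lambda\ge\kappa^ib,\qquad D(\lambda)\le(1+\kappa-\kappa^{i+1})b, \tag{9}$$

with the second inequality strict if $i\ge1$. The case $i=0$ is immediate.

Assume (9), and suppose that some weight is unserved. Let $s$ be the infimum of the unserved weights. Let $t$ be the largest weight in $[0,\Lambda]$ at which $O$ has a minimizer with $r\le\kappa^{i+1}b$. The set of such weights contains $0$ and is closed by compactness, so $t$ exists.

Add an anchor $(\nu,a,r)$ with $\nu=\max(s,t)$, choosing $r\le\kappa^{i+1}b$ if $\nu=t$. Continuity and monotonicity give

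$$D(\nu)\le D(s)\le(1+\kappa-\kappa^{i+1})b. \tag{10}$$

Consider a previously unserved $\lambda$.

- Suppose that $\lambda<\nu$. Then $s<\nu$, so $\nu=t$ and $r\le\kappa^{i+1}b\le\kappa r_\lambda$. Adding the optimality inequalities at $\nu$ and $\lambda/\kappa$ gives $(\nu-\lambda/\kappa)(a-a_\lambda)\le0$. Hence $a\le a_\lambda$, and (i) holds.

- Suppose that $\lambda=\sigma\nu$ with $1\le\sigma\le\kappa$. Then (i) holds because
$$\lambda a+r\le\sigma(\nu a+r)\le\sigma(\nu a_\lambda+r_\lambda)\le V(\lambda).$$

- Suppose that $\lambda>\kappa\nu$. Then $\lambda/\kappa>t$, so $r_\lambda>\kappa^{i+1}b$. If $\lambda$ remains unserved, the failure of (ii), together with (8) and (10), gives
$$D(\lambda)<D(\nu)-(\kappa-1)r_\lambda\le(1+\kappa-\kappa^{i+2})b.$$

This completes the induction. At $i=m$, an unserved weight would have $D(\lambda)<0$ by (1), which is impossible. $\blacksquare$

**Lemma 4.** *If $u$ is stable for $\mathcal F$, then there are $f^1,\dots,f^m\in\mathcal F$ with the following property. For every $\lambda\ge0$, some $i\in[m]$ and $0\le k\le n+1$ satisfy*

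$$K_\lambda(f^i\cap A^k)\le\lambda\big(W(f)+\delta\big)+\kappa_mR_\epsilon(f)+\delta\qquad\text{for all }f\in\mathcal F. \tag{11}$$

*Proof.* Let $\mathcal C$ be the closure of $\{(W(F),U(F)):F\in\mathcal G\}$. It lies in $[0,1]^2$ because each $F\in\mathcal G$ has disjoint components. Define $O$, $V$, and $b$ as in Lemma 3, and let $\widetilde D=O-Q$.

The function $\widetilde D$ is continuous, and $\widetilde D(0)=b$. On $[0,\Lambda]$, Lemma 1 gives $\widetilde D\ge-\delta/4$. Since $F\cap A\in\mathcal G$, taking the infimum over $F$ in (7) gives $\widetilde D(\lambda)\le\widetilde D(\nu)+\delta/4$ for $\nu\le\lambda$. Therefore

$$D(\lambda)=\max\Big\{0,\ \min_{0\le\nu\le\lambda}\widetilde D(\nu)\Big\}$$

satisfies the assumptions of Lemma 3, and $|D-\widetilde D|\le\delta/4$.

For the $i$-th anchor $(\nu,a,r)$ given by that lemma, choose $F^i\in\mathcal G$ so close to $(a,r)$ that

$$K_\lambda(F^i)\le\lambda a+r+\delta/4\qquad\text{for all }\lambda\in[0,\Lambda].$$

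Let $f^i\in\mathcal F$ be a classifier from which $F^i$ is obtained by intersecting with a level gate.

If this anchor serves $\lambda$ through (i), then $K_\lambda(F^i)\le V(\lambda)+\delta/4$. If it does so through (ii), then Lemma 2 gives

$$\begin{aligned}K_\lambda(F^i\cap A)&\le O(\lambda)+\widetilde D(\nu)-\widetilde D(\lambda)+\delta/2\\&\le O(\lambda)+D(\nu)-D(\lambda)+\delta\le V(\lambda)+\delta.\end{aligned}$$

Both $F^i$ and $F^i\cap A$ have the form $f^i\cap A^k$. Since $\mathcal F\subseteq\mathcal G$, this proves (11) for $\lambda\le\Lambda$. For $\lambda>\Lambda$, the empty gate $f^1\cap A^{n+1}$ has cost $1\le\lambda\delta$. $\blacksquare$

We can now state the main result.

**Theorem 1.** *For every distribution, every $m\ge1$, and every $\delta\in(0,1)$, there are robust base models $h^1,\dots,h^m$ with the following property. For all classifiers $g$ and $f$, the mixtures of $g$ with $h^1,\dots,h^m$ reach*

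$$\Big(R_0(f)+\big[R_0(g)-R_0^*\big]+\delta,\quad\kappa_mR_\epsilon(f)+\delta\Big).$$

*Proof.* Let $\eta_j(x)=\mathbb P[Y=j\mid X=x]$ and $w_j=\max_i\eta_i-\eta_j$. Then $W(f)=R_0(f)-R_0^*$ for every classifier. Let $\mathcal F$ contain all classifiers, and let $u$ minimize (3) to within $\delta/8$.

Build $h^i$ from the classifier $f^i$ of Lemma 4 using (4). By (5), its mixture $F$ with $g$ at weight $\alpha_k$ satisfies

$$\lambda R_0(F)+R_\epsilon(F)\le\lambda R_0(g)+K_\lambda(f^i\cap A^k).$$

The claim follows from (11). $\blacksquare$

The robust base models do not depend on $g$. A more accurate $g$ therefore improves the guarantee along the entire frontier without further robust training. Apart from measurability, the proof uses no property of the sets $\mathcal B(x)$.

One can also keep the labels of any pre-trained classifier $f^0$ and replace only its confidence. A union bound gives $K_\lambda(f^0\cap A)\le K_\lambda(A)+R_\epsilon(f^0)$. By Lemma 1, the conclusion of Theorem 1 then holds with $R_\epsilon(f)+R_\epsilon(f^0)$ in place of $\kappa_mR_\epsilon(f)$. An optimally robust $f^0$ thus gives the factor $2$. The improvement to $\kappa_1=(1+\sqrt5)/2$ comes from allowing the labeling classifier to give up some robustness for accuracy.

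### 3.2 Learning the Base Classifiers from Samples

We next remove the need to know the distribution. A *network* is a feedforward circuit of ReLU and threshold units with affine outputs. Its size is its number of units. A network classifier predicts the largest output, breaking ties by index.

**Theorem 2.** *Let $p\in\{1,2,\infty\}$, let $s,m\ge1$, and let $\delta,\xi\in(0,1)$. There is a learning rule that takes $\mathrm{poly}(d,c,s,1/\delta,\log(1/\xi))$ independent samples and returns networks $g,h^1,\dots,h^m$, each of size $\mathrm{poly}(c,s,1/\delta)$. For every distribution, with probability at least $1-\xi$, their mixtures reach*

$$\big(R_0(f)+\delta,\ \kappa_mR_\epsilon(f)+\delta\big)$$

*simultaneously for all network classifiers $f$ of size at most $s$.*

The rule fits $g$ with the squared loss and fits $u$ with the loss (3), each with a size penalty. Appendix A contains the proof. The theorem bounds sample size and model size, and it makes no claim about training time.

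## 4. Matching Lower Bounds

In this section $d=\epsilon=1$, the labels are $\pm$, and every distribution has finite support and $R_0^*=0$. We use unnormalized masses, since normalization only rescales $\delta$. A classifier *loses* an atom if it is not robustly correct there.

### 4.1 Optimality of $\kappa_m$

The factor in Theorem 1 cannot be reduced, even if clean error may grow by an arbitrary constant factor.

**Theorem 3.** *Let $m\ge1$, $\kappa'<\kappa_m$, and $C\ge1$. There are a distribution and a $\delta>0$ with the following property. For every $g$ with zero clean error and all $h^1,\dots,h^m$, the mixtures fail to reach*

$$\big(CR_0(f)+\delta,\ \kappa'R_\epsilon(f)+\delta\big)$$

*for some classifier $f$. When $m=1$, this holds with no assumption on $g$.*

*Proof.* Write $\kappa=\kappa_m$, take $\theta>0$ small, and set $\delta=\theta^{m+2}$. Place an atom $(0,+)$ of mass $3$ and an atom $(1,-)$ of mass $\theta^{m+1}$. For each $j\in[m]$, add the following block.

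| Position | $10j-2$ | $10j-1$ | $10j$ | $10j+1$ |
|---|---|---|---|---|
| Label | $-$ | $+$ | $+$ | $-$ |
| Mass | $\theta^j$ | $(\kappa-1)(\kappa^j+\kappa^{j-1})$ | $\theta^{m+1}$ | $(\kappa-1)\kappa^j$ |

Call the atoms at $10j-1$ and $10j+1$ the *left* and *right* atoms. Their balls meet at $10j$, so every classifier loses at least one of them. The right atoms have total mass $\kappa^{m+1}-\kappa=1$. In block $j$, the left atom is heavier than the right atom by $(\kappa-1)\kappa^{j-1}$. Hence, losing the left atoms for $j\le i$ and the right atoms for $j>i$ costs exactly $\kappa^i$.

For $0\le i\le m$, let $f_i$ predict $+$ on $[-1,1]$. On $[10j-3,10j+3]$, let it predict $-$ except at the left atom if $j\le i$, and $+$ except at the right atom if $j>i$. Then

$$R_0(f_i)=O(\theta^{i+1}),\qquad R_\epsilon(f_i)=\kappa^i+O(\theta).$$

Suppose that the mixtures reach all the stated points. Apply Definition 1 to $f_i$ with $\lambda_i=\theta^{-i-1/2}$. For small $\theta$, we obtain mixtures $F_i$ with

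$$\lambda_iR_0(F_i)+R_\epsilon(F_i)\le\kappa'\kappa^i+O(\sqrt\theta)<\kappa^{i+1}. \tag{12}$$

For $j\le i$, a mistake at $10j-2$ would cost at least $\theta^{-1/2}$. So $F_i$ predicts $-$ there and loses the left atom of block $j$. Losing also the right atom of block $i$, or the left atom of a block $j>i$, would bring its robust error to at least $\kappa^i+(\kappa-1)\kappa^i=\kappa^{i+1}$. By (12), neither happens. Thus, for $0\le i<j\le m$,

$$F_i(10j-2)=F_i(10j)=+,\qquad F_j(10j-2)=F_j(10j)=-. \tag{13}$$

The score difference in (2) is affine in $\alpha$. At each input, the prediction therefore starts at the label of $g$ and changes at most once.

Two of $F_0,\dots,F_m$, say $F_i$ and $F_j$ with $i<j$, use the same robust base model. If $g$ has zero clean error, then only $F_j$ differs from $g$ at $10j$, so $F_j$ has the larger mixing weight. At $10j-2$, only $F_i$ differs from $g$, so $F_i$ has the larger weight. This is a contradiction.

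Finally, let $m=1$ and let $g$ be arbitrary. Comparing with a classifier of zero clean error at $\lambda=\theta^{-5/2}$ gives a mixture $F_2$ of bounded cost. For small $\theta$, it makes no clean mistake. Since $\kappa^2<3$, inequality (12) shows that $F_0$ and $F_1$ are robustly correct at $0$. Together with (13), this determines $(F_0,F_1,F_2)$ at three inputs:

$$(+,-,-)\text{ at }8,\qquad(+,-,+)\text{ at }10,\qquad(+,+,-)\text{ at }1.$$

The mixture with the median weight disagrees with both others at one of these inputs. That requires two changes of prediction, which is impossible. $\blacksquare$

Without mixing, no constant factor $\kappa'$ is possible with a fixed number $N$ of classifiers. For $j\in[N+1]$, place an atom $(10j,+)$ of mass $T^j$ and an atom $(10j+1,-)$ of mass $\theta^j$, where $T>2\kappa'+3$. For each $i\in[N+1]$, some classifier has clean error $O(\theta^{i+1})$ and robust error at most $2T^i$. For small $\theta$ and $\delta$, competing with it at $\lambda=\theta^{-i-1/2}$ forces the label $-$ at $10j+1$ exactly for $j\le i$. Hence $N+1$ distinct classifiers are needed.

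### 4.2 Mixing Many Models at Once

Theorem 1 evaluates only two base models at a time. Combining all of them can improve $\kappa_m-1$ by at most a constant factor.

**Theorem 4.** *For all $N\ge1$ and $C\ge1$, there are a distribution and a $\delta>0$ with the following property. For any scores $\phi:\mathbb R\to\mathbb R^N$, consider the classifiers $z\mapsto\operatorname{sgn}\langle\beta,\phi(z)\rangle$ with $\beta\in\mathbb R^N$, where ties are broken by a rule depending only on $z$. For some classifier $f$, this family fails to reach*

$$\Big(CR_0(f)+\delta,\ \big(1+\tfrac1{2000N}\big)R_\epsilon(f)+\delta\Big).$$

Appendix B contains the proof. By Theorems 1 and 4, $\Theta(1/\tau)$ base models are necessary and sufficient for a factor $1+\tau$ as $\tau\to0$.

## 5. Conclusions

Mixing can replace retraining at a bounded and exactly known cost. With a Bayes-optimal accurate model, one robust base model covers the whole frontier within the golden ratio in robust error, and $m$ models cover it within $\kappa_m$. The required confidence is obtained from a single loss and can be learned from polynomially many samples, whereas adversarial cross-entropy can miss it by an unbounded factor. Our results are statistical and structural. Whether gradient methods optimize (3) well on large benchmarks remains to be tested.

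## Appendix A. Proof of Theorem 2

Hats denote empirical quantities. In this proof, $W$, $U$, and $L$ also refer to the empirical distribution.

Call a network *$\rho$-trained* for a nonnegative loss $\ell$ if it minimizes $\ell+\rho\cdot\mathrm{size}$ to within $\rho$, among networks with a prescribed output range containing zero. Comparison with the zero network bounds its size by $1+\ell(0)/\rho$. Moreover, no admissible network with at most $t$ additional units lowers its loss by more than $\rho(t+1)$.

**Parameters.** Let $\mathcal F$ be the network classifiers of size at most $s$. The one-hot encoding of an argmax takes $O(c^2)$ threshold units. Level gates, intersections, and unions take $O(c)$ units. Thus each change (6) can be computed by adding at most $s_1=s+O(c^2)$ units to a network for $u$. Set

$$\rho_1=\frac{\delta}{8(s_1+1)},\qquad S=1+\frac n{\rho_1}.$$

Since $L(0)=n$, every $\rho_1$-trained confidence network is stable for $\mathcal F$ and has size at most $S$, whatever the costs $w$ are.

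Now consider any network $q:\mathbb R^d\to[0,1]^c$, and let $g=\arg\max q$. Consider a classifier that either belongs to $\mathcal F$, or is a mixture of $g$ with a model (4) built from a member of $\mathcal F$ and a confidence network of size at most $S$. Its one-hot encoding can be computed by adding at most $s_2=\lceil S\rceil+s+O(c^2)$ units to $q$. Set $\rho_2=\delta^2/(s_2+2c+1)$.

**Learning rule.**

1. Let $q$ be $\rho_2$-trained for $\widehat{\mathbb E}\|q(X)-e_Y\|_2^2$. Put $g=\arg\max q$ and $w_j=\max_iq_i-q_j$, so that $W(g)=0$.
2. Let $u$ be $\rho_1$-trained for (3).
3. Choose $f^1,\dots,f^m$ by Lemma 4 for the empirical distribution, and define $h^i$ by (4).

All these networks have size $\mathrm{poly}(c,s,1/\delta)$. For (4), note that a product $tb$ with $t\in[0,1]$ and $b\in\{0,1\}$ equals $\mathrm{ReLU}(t+b-1)$.

**Empirical guarantee.** Let $F$ be a member of $\mathcal F$ or one of the resulting mixtures, and put

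$$\beta=\widehat{\mathbb E}\big[\mathbb I(F(X)=Y)-q_{F(X)}(X)\big].$$

Replacing $q$ by $q+\beta e_F$ lowers the squared loss by exactly $\beta^2$. Clipping the coordinates to $[0,1]$ uses $2c$ further units and does not increase the loss. Hence $\beta^2\le\rho_2(s_2+2c+1)=\delta^2$. Equivalently,

$$\Big|\widehat R_0(F)-W(F)-\big(1-\widehat{\mathbb E}\max_jq_j(X)\big)\Big|\le\delta.$$

Combine this with (5) and (11). For every $\lambda\ge0$, some mixture $F$ satisfies

$$\lambda\widehat R_0(F)+\widehat R_\epsilon(F)\le\lambda\big(\widehat R_0(f)+3\delta\big)+\kappa_m\widehat R_\epsilon(f)+\delta\qquad\text{for all }f\in\mathcal F. \tag{14}$$

**Generalization.** We use the following result of Goldberg and Jerrum (1995). Suppose that membership in a real-parameterized family of sets is given by an existential formula over the reals. If the number of variables, the number of polynomial inequalities, and their degrees are all at most $t$, then the family has VC dimension $\mathrm{poly}(t)$.

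For network classifiers of bounded size, the event $\{\exists z\in\mathcal B(x):F(z)\ne y\}$ has such a formula of polynomial length. Use a fully connected feedforward architecture whose parameters specify the weights and the type of each unit. Quantify over $z$ and the values of the units. For $p=1$, use $d$ further variables for the absolute values. The clean error event is the case $\epsilon=0$.

By the Vapnik–Chervonenkis uniform convergence theorem, with the stated number of samples and with probability at least $1-\xi$, both empirical errors are within $\delta$ of their true values for all classifiers of the sizes above. Since $\kappa_m<2$, inequality (14) yields

$$\lambda R_0(F)+R_\epsilon(F)\le\lambda\big(R_0(f)+5\delta\big)+\kappa_mR_\epsilon(f)+4\delta.$$

Replacing $\delta$ by $\delta/5$ completes the proof. $\blacksquare$

## Appendix B. Proof of Theorem 4

Let $J=64N$, take $\theta>0$ small, and set $\delta=\theta^J$. For each $\pi\in\{-1,1\}^J$, create a block around a center $z_\pi$, with the centers at least $10$ apart. For $k\in[J]$, put $x_k=1-k/(4J)$ and $\sigma_k=\pi_k-\pi_{k+1}$, where $\pi_{J+1}=0$. Whenever $\sigma_k\ne0$, the block contains two atoms of index $k$:

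- a heavy atom at $z_\pi+\operatorname{sgn}(\sigma_k)x_k$, with label $\operatorname{sgn}(\sigma_k)$ and mass $2^{-J}|\sigma_k|$;
- a light atom at $z_\pi+\operatorname{sgn}(\sigma_k)(x_k+1)$, with the opposite label and mass $2^{-J}\theta^k$.

The ball of a heavy atom contains $z_\pi$ and its own light atom. It contains no heavy atom of the opposite label and no light atom of smaller index.

For $i\in[J]$, let $f_i$ predict $\pi_i$ on $[z_\pi-4,z_\pi+4]$, except that it gives the true label to all heavy atoms and to the light atoms of index below $i$. Let $r_i\le2J$ be the total mass, over all blocks, of the heavy atoms that have index below $i$ or label $-\pi_i$. Then

$$R_0(f_i)=O(\theta^i),\qquad R_\epsilon(f_i)\le r_i+O(\theta).$$

Suppose that the family reaches all the stated points. Take $\lambda_i=\theta^{1/2-i}$. Since $2J/(2000N)<1/8$, for small $\theta$ there are members $F_i$ with

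$$\lambda_iR_0(F_i)+R_\epsilon(F_i)<r_i+\tfrac18.$$

Each $F_i$ must be correct on the light atoms of index below $i$, so it loses the corresponding heavy atoms. In block $\pi$, it also loses every heavy atom whose label differs from $F_i(z_\pi)$. Because $\sum_{k\ge i}\sigma_k=\pi_i$, among the heavy atoms of index at least $i$, label $\pi_i$ outweighs the other label by exactly $2^{-J}$. For uniformly random $\pi$, it follows that

$$\mathbb P_\pi[F_i(z_\pi)\ne\pi_i]\le R_\epsilon(F_i)-r_i<\tfrac18\qquad\text{for all }i\in[J]. \tag{15}$$

Let $\beta^i\in\mathbb R^N$ be the weight vector of $F_i$. Each pattern $(F_1(z),\dots,F_J(z))$ is cut out of $\beta^1,\dots,\beta^J$ by an open or closed homogeneous halfspace. Both classes of halfspaces have VC dimension $N$. By Sauer's lemma, at most $2(eJ/N)^N$ patterns occur.

By Hoeffding's inequality, a random $\pi$ lies within Hamming distance $J/4$ of a fixed pattern with probability at most $e^{-J/8}$. It is therefore that close to some occurring pattern with probability at most

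$$2(64e)^Ne^{-8N}<\tfrac12.$$

Thus the expected number of indices $i$ with $F_i(z_\pi)\ne\pi_i$ exceeds $J/8$, which contradicts (15). $\blacksquare$
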